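\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\rd}{\hat\rho^{\mathrm d}}
\newcommand{\Kd}{\hat K^{\mathrm d}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{A short proof of controllability for truncated, linearized density dynamics on a ring under interaction modulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The density of a large population of agents can be regulated by varying the law through which the agents interact. For agents on a ring, Zkhary and Boldini studied the linearization of such a system, truncated at Fourier order $N\ge2$. They proved controllability when the desired density is nonnegative and contains exactly the modes of order less than $N$, the equilibrium kernel contains exactly the modes $\pm N$, and at least one of $2N$ skew Schur polynomials is nonzero. We give a short, elementary proof that does not need the last assumption. We name $2N$ columns of the controllability matrix and observe that, up to nonzero factors on rows and columns, they form a Gram matrix. Exact examples show that the discarded assumption can fail and that nonnegativity cannot be omitted. The argument extends to nonnegative, nonuniform densities that fill a shorter band of low modes, when the kernel fills the remaining ones.
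\end{abstract}

\section{Introduction}

Large-scale multi-agent systems are often described by the density of their agents, which obeys a partial differential equation. In continuification-based control, a controller is designed for this equation and then translated back to the individual agents \cite{Nikitin,Maffettone}. Related work on nonlocal mean-field equations addresses stabilization through time-dependent potentials \cite{Kalise} and local controllability of finitely many observables \cite{Goncharova}.

Zkhary and Boldini \cite{ZB} recently proposed to use the interaction kernel as the control input. They consider agents on a ring, retain the Fourier modes of order at most $N$, and linearize around a desired density. The outcome is a linear system $(\mathbf A,\mathbf B)$ with $2N$ states. Their main theorem \cite[Theorem~1]{ZB} concerns a nonnegative density that occupies the modes $|j|<N$ and a kernel that occupies the modes $\pm N$. It asserts controllability under an additional nondegeneracy condition on skew Schur polynomials.

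The proof in \cite{ZB}, which is the only one known to us, rests on four lemmas. The first expresses the maximal minors of a banded Toeplitz matrix through the formula of Maximenko and Moctezuma-Salazar \cite{Maximenko}, in order to decide when $\mathbf B$ has rank $2N-1$. The other three show that $\mathbf A\mathbf B$ then supplies the missing direction.

In this paper, we avoid the rank of $\mathbf B$ altogether. We leave out its zero-mode column, and take two columns from $\mathbf A\mathbf B$ rather than one. The square matrix so obtained is a rescaled Gram matrix, and is therefore invertible. The ingredients are already present in \cite{ZB}: the Toeplitz factor common to $\mathbf A$ and $\mathbf B$, the classical positivity of Toeplitz forms \cite{GS}, and the disjoint supports of the two boundary rows of $\mathbf B$. What we add is the choice of columns, which eliminates the analysis of minors and nullspaces.

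We make three contributions.
\begin{enumerate}
\item We prove the controllability theorem of \cite{ZB} from two short computations, keeping its support and nonnegativity assumptions and dropping the skew Schur condition.
\item We show by examples with $N=3$ that the resulting statement is strictly stronger, and that it is false without nonnegativity of the truncated density.
\item We extend controllability to nonnegative densities that occupy the modes $|j|\le L$, with kernels that occupy the modes $L<|j|\le N$, for any $1\le L<N$.
\end{enumerate}

Section~\ref{sec:framework} recalls the model and the theorem of \cite{ZB}. Section~\ref{sec:controllability} contains the entire proof. The examples and the extension appear in Section~\ref{sec:results}, and Section~\ref{sec:conclusion} closes with the limitations of the analysis.

\section{Mathematical Framework and Problem Formulation}
\label{sec:framework}

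\subsection{Mean-field model and Fourier truncation}

We follow the model and notation of \cite{ZB}. The density $\rho(x,t)$ of the agents on the circle $[-\pi,\pi)$ has unit mass and satisfies
\begin{equation}
\partial_t\rho+\partial_x\bigl[\rho\,(K*\rho)\bigr]=0,
\label{eq:pde}
\end{equation}
where $K(x,t)$ is a real, periodic kernel and $*$ is circular convolution. We write $\hat f_j=\frac1{2\pi}\int_{-\pi}^{\pi}f(x)e^{-\ii jx}\,\mathrm dx$ for the Fourier coefficients of a function $f$, and set
\[
\mathcal M_0=\{-N,\ldots,N\},\qquad
\mathcal M=\mathcal M_0\setminus\{0\}.
\]
Setting to zero all coefficients with index outside $\mathcal M_0$ turns \eqref{eq:pde} into
\begin{equation}
\dot{\hat\rho}_m=-2\pi\ii\,m\sum_{n\in\mathcal M_0}
\hat\rho_{m-n}\,\hat\rho_n\hat K_n,\qquad m\in\mathcal M,
\label{eq:modal}
\end{equation}
while $\hat\rho_0=1/(2\pi)$ is fixed by the mass.

\subsection{Linearized dynamics}

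Let $\rho^{\mathrm d}$ and $K^{\mathrm d}$ be real trigonometric polynomials of degree at most $N$, where $\rho^{\mathrm d}$ has unit mass and $\rd_n\Kd_n=0$ for all $n$. This pair is an equilibrium of \eqref{eq:modal}. The linearization around it is
\begin{equation}
\delta\dot{\hat{\boldsymbol\rho}}
=\mathbf A\,\delta\hat{\boldsymbol\rho}
+\mathbf B\,\delta\hat{\mathbf K}_0,
\label{eq:linear}
\end{equation}
with state $\delta\hat{\boldsymbol\rho}\in\mathbb C^{2N}$ indexed by $\mathcal M$, input $\delta\hat{\mathbf K}_0\in\mathbb C^{2N+1}$ indexed by $\mathcal M_0$, and
\begin{subequations}
\label{eq:entries}
\begin{align}
(\mathbf A)_{mn}&=-2\pi\ii\,m\,\rd_{m-n}\Kd_n, & m&\in\mathcal M,\ n\in\mathcal M,\\
(\mathbf B)_{mn}&=-2\pi\ii\,m\,\rd_{m-n}\rd_n, & m&\in\mathcal M,\ n\in\mathcal M_0.
\end{align}
\end{subequations}
By the Kalman criterion \cite{Chen}, system \eqref{eq:linear} is controllable if and only if
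\[
\mathcal C=\begin{bmatrix}\mathbf B&\mathbf A\mathbf B&\cdots&\mathbf A^{2N-1}\mathbf B\end{bmatrix}
\]
has rank $2N$.

\subsection{Problem formulation}

The controllability analysis of \cite{ZB} takes $N\ge2$, a desired density $\rho^{\mathrm d}\ge0$, and the support conditions
\begin{subequations}
\label{eq:support}
\begin{align}
\rd_j\neq0\ &\Longleftrightarrow\ |j|<N,\label{eq:rho_support}\\
\Kd_j\neq0\ &\Longleftrightarrow\ |j|=N.\label{eq:K_support}
\end{align}
\end{subequations}
(For $N=1$, these conditions give $\mathbf B=\mathbf 0$.) Nonnegativity is a standing assumption in \cite{ZB}, where it is invoked just before Lemma~1 and is needed for Lemma~3.

Theorem~1 of \cite{ZB} states that $\operatorname{rank}(\mathcal C)=2N$ if, in addition, the following \emph{skew Schur condition} holds: at least one of $2N$ specified skew Schur polynomials is nonzero at the roots of $z^{N-1}\sum_j\rd_jz^j$. By \cite[Lemma~1]{ZB}, this condition is equivalent to
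\begin{equation}
\operatorname{rank}(\mathbf B)=2N-1.
\label{eq:schur}
\end{equation}
Our objective is to reach the same conclusion without it. We use the equivalence only to compare the examples of Section~\ref{sec:results} with \cite{ZB}.

\section{Controllability Analysis}
\label{sec:controllability}

The columns of $\mathbf A$ and $\mathbf B$ are multiples of a single family of vectors. For $n\in\mathcal M_0$, define $\mathbf g_n\in\mathbb C^{2N}$ by
\begin{equation}
(\mathbf g_n)_m=-2\pi\ii\,m\,\rd_{m-n},\qquad m\in\mathcal M.
\label{eq:g}
\end{equation}
With $\mathbf e_n$ denoting the coordinate vector of mode $n$, the entries in \eqref{eq:entries} read
\begin{equation}
\mathbf A\mathbf e_n=\Kd_n\,\mathbf g_n,\qquad
\mathbf B\mathbf e_n=\rd_n\,\mathbf g_n.
\label{eq:columns}
\end{equation}
We first check that the $\mathbf g_n$ with $n\ne0$ form a basis, and then locate them among the columns of $\mathcal C$.

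\begin{lemma}
\label{lem:basis}
If $\rho^{\mathrm d}\ge0$, the $2N$ vectors $\mathbf g_n$, $n\in\mathcal M$, are linearly independent.
\end{lemma}

\begin{proof}
Suppose that $\sum_{n\in\mathcal M}c_n\mathbf g_n=\mathbf 0$. Multiply entry $m$ of this identity by $\ii\,\overline{c_m}/m$ and sum over $m\in\mathcal M$, to obtain
\[
0=2\pi\!\!\sum_{m,n\in\mathcal M}\!\!\overline{c_m}\,c_n\,\rd_{m-n}
=\int_{-\pi}^{\pi}\rho^{\mathrm d}(x)
\Bigl|\sum_{n\in\mathcal M}c_ne^{\ii nx}\Bigr|^2\mathrm dx .
\]
Since $\rho^{\mathrm d}$ is continuous, nonnegative, and of unit mass, it is positive on some interval. The trigonometric polynomial $\sum_nc_ne^{\ii nx}$ must vanish on that interval, so every $c_n$ is zero.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $N\ge2$ and $\rho^{\mathrm d}\ge0$, and assume \eqref{eq:support}. Then the $2N$ columns
\begin{equation}
\mathbf B\mathbf e_n\ \ (0<|n|<N),\qquad
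\mathbf A\mathbf B\mathbf e_{1},\qquad
\mathbf A\mathbf B\mathbf e_{-1}
\label{eq:chosen}
\end{equation}
of $\mathcal C$ are linearly independent. In particular, $\operatorname{rank}(\mathcal C)=2N$ and system \eqref{eq:linear} is controllable.
\end{theorem}

\begin{proof}
For $0<|n|<N$, the column $\mathbf B\mathbf e_n=\rd_n\mathbf g_n$ is a nonzero multiple of $\mathbf g_n$. Next, only the columns $\pm N$ of $\mathbf A$ can be nonzero, and entry $\mp N$ of $\mathbf B\mathbf e_{\pm1}$ vanishes because $\rd_{\mp(N+1)}=0$. Hence, only entry $\pm N$ contributes to the product, and
\[
\mathbf A\mathbf B\mathbf e_{\pm1}
=\mp2\pi\ii N\,\rd_{\pm(N-1)}\,\rd_{\pm1}\,\Kd_{\pm N}\;\mathbf g_{\pm N}.
\]
This coefficient is nonzero by \eqref{eq:support}, since $N\ge2$. The columns in \eqref{eq:chosen} are thus nonzero multiples of the vectors $\mathbf g_n$, $n\in\mathcal M$, which are independent by Lemma~\ref{lem:basis}.
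\end{proof}

Theorem~\ref{thm:main} contains \cite[Theorem~1]{ZB}, whose hypotheses are those above together with the skew Schur condition. It also shows that the zero-mode input $\delta\hat K_0$ is never needed.

Controllability carries over to real densities and kernels, that is, to states and inputs with Hermitian symmetry. Indeed, replacing $(m,n)$ with $(-m,-n)$ conjugates the entries in \eqref{eq:entries}. If an input $(u_n)$ steers one symmetric state to another, so does $(\overline{u_{-n}})$, and so does their average, which is symmetric.

\section{Results}
\label{sec:results}

This section examines the hypotheses of Theorem~\ref{thm:main} through two exact examples and an extension. None of this material is needed for the proof above. In both examples, $N=3$ and $K^{\mathrm d}$ is any real kernel satisfying \eqref{eq:K_support}.

\subsection{A density that violates the skew Schur condition}

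Consider the strictly positive density
\[
\rho^{\mathrm d}(x)=\frac{|2+2e^{\ii x}+e^{2\ii x}|^2}{18\pi}
=\frac{9+12\cos x+4\cos2x}{18\pi},
\]
which satisfies \eqref{eq:rho_support}. By \eqref{eq:entries}, entry $m$ of $\sum_{|n|\le2}(-1)^n\mathbf B\mathbf e_n$ equals $-2\pi\ii\,m$ times the $m$th Fourier coefficient of
\[
\rho^{\mathrm d}(x)\,\rho^{\mathrm d}(x+\pi)=\frac{17+8\cos4x}{(18\pi)^2}.
\]
This function has no modes in $\mathcal M$. The five nonzero columns of $\mathbf B$ are therefore dependent, and \eqref{eq:schur} fails. The theorem of \cite{ZB} does not apply to this equilibrium, whereas Theorem~\ref{thm:main} shows that it is controllable.

\subsection{The role of nonnegativity}

Truncating the Fourier series of a positive density may produce negative values. We show that controllability can then be lost, even under \eqref{eq:support} and \eqref{eq:schur}. Thus, both here and in \cite{ZB}, nonnegativity must be understood to refer to the truncated density.

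Let $P(z)=2-\sqrt5\,z+z^2$, whose roots have modulus $\sqrt2$, and let $f=\gamma/|P(e^{\ii x})|^2$, where $\gamma>0$ normalizes the mass. The density $f$ is positive and even. Since $1/P$ is holomorphic near the closed unit disk, $P(e^{\ii x})f=\gamma/\overline{P(e^{\ii x})}$ has no modes of positive index. Modes $1$ and $2$ give $3\hat f_1=\sqrt5\hat f_0$ and $2\hat f_2=\sqrt5\hat f_1-\hat f_0$. The truncation of $f$ to $|j|\le2$ is then
\[
\rho^{\mathrm d}(x)=\frac{3+2\sqrt5\cos x+2\cos2x}{6\pi},
\]
which satisfies \eqref{eq:rho_support} and is negative at $x=2\pi/3$.

Set $c_{\pm1}=\pm2$, $c_{\pm2}=\mp\sqrt5$, and $c_{\pm3}=\pm1$. For $n=1,2,3$, the sum $6\pi\sum_{m\in\mathcal M}c_m\rd_{m-n}$ equals, respectively,
\[
-2+6-5+1,\qquad 2\sqrt5-3\sqrt5+\sqrt5,\qquad 2-5+3.
\]
These values are zero, and the sum is odd in $n$, so it vanishes for all $n\in\mathcal M_0$. The row vector $(c_m/m)_{m\in\mathcal M}$ thus annihilates every $\mathbf g_n$. By \eqref{eq:columns}, it annihilates $\mathbf A$ and $\mathbf B$, and the system is not controllable.

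To verify \eqref{eq:schur}, note that the vectors $\mathbf g_0$, $\mathbf g_1+\mathbf g_{-1}$, and $\mathbf g_2+\mathbf g_{-2}$ are odd in $m$, while $\mathbf g_1-\mathbf g_{-1}$ and $\mathbf g_2-\mathbf g_{-2}$ are even in $m$. After dividing row $m$ by $-\ii m/3$, rows $1,2,3$ of the first group and rows $1,2$ of the second are
\[
\begin{bmatrix}\sqrt5&4&\sqrt5\\1&\sqrt5&3\\0&1&\sqrt5\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}2&\sqrt5\\\sqrt5&3\end{bmatrix},
\]
with determinants $-\sqrt5$ and $1$. Hence, $\operatorname{rank}(\mathbf B)=5$.

\subsection{Kernels with a wider band}

When the kernel occupies more modes, the vectors $\mathbf g_n$ can be reached one after another. Inductions of this kind are familiar from low-mode control of fluids \cite{Agrachev} and from zero forcing on networks \cite{Burgarth}.

\begin{proposition}
\label{prop:band}
Let $1\le L<N$ and $\rho^{\mathrm d}\ge0$. Suppose that $\rd_j\ne0$ exactly for $|j|\le L$, and that $\Kd_j\neq0$ exactly for $L<|j|\le N$. Then system \eqref{eq:linear} is controllable.
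\end{proposition}

\begin{proof}
The column space $\mathcal R$ of $\mathcal C$ is invariant under $\mathbf A$ by the Cayley--Hamilton theorem. By \eqref{eq:columns}, it contains $\mathbf g_n$ for $|n|\le L$. Let $L<j\le N$, and suppose that $\mathbf g_n\in\mathcal R$ for all $|n|<j$. Then $\mathcal R$ contains
\[
\mathbf A\mathbf g_{j-L}
=-2\pi\ii\sum_{m\in\mathcal M}m\,\rd_{m-j+L}\,\Kd_m\,\mathbf g_m .
\]
Only indices with $j-2L\le m\le j$ contribute, and $j-2L>-j$. All terms with $m\neq j$ therefore lie in $\mathcal R$. The coefficient of $\mathbf g_j$ is $-2\pi\ii\,j\,\rd_L\Kd_j\ne0$, so $\mathbf g_j\in\mathcal R$. In the same way, $\mathbf A\mathbf g_{L-j}$ yields $\mathbf g_{-j}\in\mathcal R$. By induction, $\mathcal R$ contains $\mathbf g_n$ for all $n\in\mathcal M$, and Lemma~\ref{lem:basis} gives $\mathcal R=\mathbb C^{2N}$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

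For $N\ge2$ and a nonnegative desired density, the support conditions of \cite{ZB} suffice for controllability of the truncated, linearized dynamics. The proof consists of selecting $2N$ columns of $[\,\mathbf B\ \ \mathbf A\mathbf B\,]$ and recognizing a Gram matrix. No root finding or evaluation of skew Schur polynomials is required, either in the proof or in its application.

Two limitations remain. First, as in \cite{ZB}, the result concerns a finite-dimensional linearization. It gives no bound on the control effort as $N$ grows and makes no claim about the full equation \eqref{eq:pde}. Second, we have treated only densities whose spectrum is an unbroken band. Equilibria in which density and kernel modes are interleaved are left for future work.

\end{document}
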